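# Handedness and the Shape of the Solution Space in Spectral-Norm Embedding with a Rigid Substructure

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

This paper describes the set of all atomic coordinates that fit estimated inner products to a given tolerance in the spectral norm, while a rigid substructure is held in place. If the substructure has an $M\times d$ coordinate matrix $X$ of rank $d$, this set consists of the $N\times d$ matrices $Y$ such that

$$\left\|\begin{bmatrix}XX^{\mathsf T}&XY^{\mathsf T}\\ YX^{\mathsf T}&YY^{\mathsf T}\end{bmatrix}-\begin{bmatrix}A&B\\ B^{\mathsf T}&C\end{bmatrix}\right\|_2<\varepsilon ,$$

where $A=XX^{\mathsf T}$, while $B$ and the symmetric matrix $C$ are arbitrary.

Whenever it is nonempty, the set is shown to be homotopy equivalent to a tower of at most $d$ sphere bundles, which can be read off the eigenvalues of a mass-weighted Gram matrix. It has exactly $2^c$ components for some $c\le d$, and these are distinguished by $c$ tests of handedness. In three dimensions exactly twelve homotopy types occur. For the Frobenius-norm criterion known as the *STRAIN* we deduce an approximate version: among any $2^d+1$ structures with *STRAIN* below $\tau$, two can be joined by a path on which it stays below $(2d+1)\tau$.

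# 1. Introduction

Estimates of interatomic distances seldom determine a single conformation, and one task of distance geometry is to find out how many different families of conformations they allow [1]. Its basic tool, the *EMBED* algorithm, fits a Gram matrix of rank $d$ to the inner products calculated from the estimates. Najfeld and Havel [2] extended this method to the case in which some atoms have known positions. They searched for the global minimum of the resulting least-squares criterion, the *STRAIN*, and observed that their search produced few candidates even for large problems.

When no atom is fixed, every structure fits exactly as well as its mirror image. A rigid substructure destroys this symmetry, but the free atoms may still be reflected or rotated against it at little cost. One may therefore ask what shape the set of all acceptable structures has, and how to tell whether one of them can be deformed into another without spoiling the fit.

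In this paper we answer both questions for fit measured in the spectral norm. We assume that the substructure spans all $d$ dimensions, and place no restriction on the errors in the data. Give the free atoms $s$ times the mass of the fixed ones, and record the order in which the eigenvalues of the weighted Gram matrix cross the tolerance as $s$ runs from 0 to 1. This order determines the homotopy type of the solution space (Theorem 6). Two solutions can be joined within that space exactly when they have the same handedness, relative to the weighted *EMBED* structures, at $c\le d$ values of $s$ (Theorem 8). This gives a formula for the barrier between any two structures (Corollary 9). For the *STRAIN* itself, the conclusions hold up to a factor $2d+1$ in its value (Theorem 10).

Earlier work on fixed substructures has concerned the optimum. The case of one free point reduces to a one-dimensional search [3], and low-rank approximation with fixed columns has a closed form [4]. The recent theorem that one extra dimension removes the spurious minima of the squared stress [5] assumes exact data and no fixed atoms.

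The results closest to our method concern pencils of quadratic forms. Li and Sze [6] determine, from the inertia along a Hermitian pencil, when a common isotropic subspace of given dimension exists. Agrachev and Lerario [7, 8] use the inertia to study the homology of sets of *vectors* satisfying quadratic inequalities. We need the homotopy type of a set of *subspaces*, and know of no earlier determination of it. Our proof combines the inertia argument of Ostrowski and Schneider [9] with the view of orthogonal iteration as a dynamical system [10]. The resulting manifolds are finite covers of the real forms of Ding's partition varieties [11].

# 2. Background and Problem Formulation

Throughout, $X\in\mathbf R^{M\times d}$ has rank $d$, and $N\ge1$. We write

$$K=\begin{bmatrix}A&B\\ B^{\mathsf T}&C\end{bmatrix},\qquad Z=\begin{bmatrix}X\\ Y\end{bmatrix},\qquad E(Y)=ZZ^{\mathsf T}-K, \tag{1}$$

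with $A=XX^{\mathsf T}$ and $C=C^{\mathsf T}$. The *STRAIN* of [2] and its spectral counterpart are

$$f(Y)=\tfrac12\|E(Y)\|_{\mathsf F}^2,\qquad g(Y)=\|E(Y)\|_2 . \tag{2}$$

Both tend to infinity with $Y$, and so attain their minima $f^*$ and $\varepsilon^*$. For $\varepsilon>\varepsilon^*$, the *solution space* is

$$\Omega_\varepsilon=\{Y: g(Y)<\varepsilon\}.$$

It consists of the structures that could have produced $K$ with an error of spectral norm less than $\varepsilon$.

The *EMBED* algorithm allows each row and column of $K$ to be multiplied by a mass. Masses $s^{-1/2}$ on the fixed atoms and $s^{1/2}$ on the free ones give

$$K_s=\begin{bmatrix}A/s&B\\ B^{\mathsf T}&sC\end{bmatrix},\qquad Z_s=\begin{bmatrix}s^{-1/2}X\\ s^{1/2}Y\end{bmatrix},\qquad 0<s\le1 . \tag{3}$$

We order the eigenvalues as $\lambda_1(K_s)\ge\lambda_2(K_s)\ge\cdots$. By interlacing, $\lambda_d(K_s)\ge\lambda_d(A)/s\to\infty$ as $s\to0$.

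A *crossing* is a value of $s$ at which $\varepsilon$ is an eigenvalue of $K_s$. We call $\varepsilon$ *regular* if $s=1$ is not a crossing, and if at every crossing the derivative $K_s'$ is definite on the corresponding eigenspace. The crossing is *rising* if $K_s'$ is positive there, and *falling* if it is negative. Its multiplicity is the dimension of the eigenspace.

***Lemma 1:*** All but finitely many $\varepsilon$ are regular. For every $\varepsilon>\varepsilon^*$, the inclusion $\Omega_{\varepsilon'}\subset\Omega_\varepsilon$ is a homotopy equivalence when $\varepsilon'<\varepsilon$ is close enough to $\varepsilon$. So is the inclusion $\{g=\varepsilon^*\}\subset\Omega_\varepsilon$ when $\varepsilon$ is close enough to $\varepsilon^*$.

***Proof:*** By Rellich's theorem [12], the eigenvalues of $K_s$ can be numbered as analytic functions $\mu_i(s)$ on $s>0$. The derivatives of those equal to $\varepsilon$ are the eigenvalues of $K_s'$ compressed to the eigenspace. The $\mu_i$ are algebraic. Hence each has finitely many critical values, and two that are not identical agree at finitely many points. Any $\varepsilon$ that avoids these critical values, these common values and the $\mu_i(1)$ is regular.

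A continuous semialgebraic function on a compact semialgebraic set is piecewise linear in some triangulation [13]. Apply this to $g$ on a large closed sublevel set. The remaining claims follow because the homotopy type of a sublevel set changes only at the values of the vertices. ∎

Our model spaces are as follows. For integers $r_1\le\dots\le r_m$ with $r_i\ge i$, let

$$\mathcal V(r_1,\dots,r_m)=\{(o_1,\dots,o_m)\text{ orthonormal}:\ o_i\in\mathbf R^{r_i}\}, \tag{4}$$

where $\mathbf R^1\subset\mathbf R^2\subset\cdots$ are the coordinate subspaces. For $m=0$ this is a point. Once $o_1,\dots,o_{i-1}$ are chosen, $o_i$ ranges over a sphere $S^{r_i-i}$. Thus $\mathcal V$ is a compact manifold and a tower of $m$ sphere bundles.

# 3. A Pencil of Quadratic Forms

Fix $\varepsilon>\varepsilon^*$. For $(v,u)\in\mathbf R^N\times\mathbf R^d$ and $-1\le s\le1$, define

$$F_s(v,u)=\varepsilon^2|v|^2-|Xu-Bv|^2+s\varepsilon\,(|u|^2-v^{\mathsf T}Cv), \tag{5}$$

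and let $\dot F$ be the coefficient of $s$. Let $\mathcal P$ be the set of $N$-planes on which both $F_{-1}$ and $F_1$, and hence all the $F_s$, are positive definite. We also use the graph $W(Y)=\{(v,Y^{\mathsf T}v)\}$ and, for $s>0$, the linear map

$$\iota_s:\mathbf R^{M+N}\to\mathbf R^{N+d},\qquad \iota_s(\xi,v)=(v,-X^{\mathsf T}\xi/s).$$

***Lemma 2:***

(a) The map $Y\mapsto W(Y)$ is a homeomorphism of $\Omega_\varepsilon$ onto $\mathcal P$. For $s\le0$, the form $F_s$ has $N$ positive and $d$ negative squares.

(b) For $s>0$, the number of negative squares of $F_s$ is the number of eigenvalues of $K_s$ above $\varepsilon$, and $\iota_s$ maps $\ker(\varepsilon I-K_s)$ isomorphically onto $\ker F_s$. For every $z$,

$$F_s(\iota_sz)\le\varepsilon\, z^{\mathsf T}(\varepsilon I-K_s)z,\qquad \dot F(\iota_sz)=-\varepsilon\, z^{\mathsf T}K_s'z . \tag{6}$$

(c) For $0<s\le1$, we have $\lambda_{d+1}(K_s)\le\varepsilon^*$.

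***Proof:*** The condition $g(Y)<\varepsilon$ means $\varepsilon I\pm E(Y)\succ0$. The leading block of $E(Y)$ is zero, so Schur complements turn this into

$$\varepsilon^2I-(XY^{\mathsf T}-B)^{\mathsf T}(XY^{\mathsf T}-B)\pm\varepsilon(YY^{\mathsf T}-C)\succ0 .$$

These inequalities say that $W(Y)\in\mathcal P$. For $s\le0$, the form $F_s$ is negative definite on the $d$-plane $\{v=0\}$. Therefore every member of $\mathcal P$ is a graph. The count of squares follows because $\mathcal P$ is nonempty, and this proves (a).

For $z=(\xi,v)$ and $s>0$, expansion of both sides verifies that

$$F_s(v,u)+|\varepsilon\xi+Xu-Bv|^2=\varepsilon\, z^{\mathsf T}(\varepsilon I-K_s)z+s\varepsilon\,|u+X^{\mathsf T}\xi/s|^2 . \tag{7}$$

This is a congruence between $F_s\oplus I_M$ and $(\varepsilon I-K_s)\oplus I_d$. Comparing the negative squares and the kernels of the two sides gives the first assertions of (b). Setting $u=-X^{\mathsf T}\xi/s$ in eq. (7) and in $\dot F$ gives (6).

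Finally, $F_s$ has at least $N$ positive squares. By (b), at most $d$ eigenvalues of $K_s$ are at least $\varepsilon$. As this holds for every $\varepsilon>\varepsilon^*$, we obtain (c). ∎

# 4. The Shape of the Solution Space

## 4.1. REDUCTION TO THE CROSSINGS

In this subsection and the next, $\varepsilon>\varepsilon^*$ is regular. There are finitely many crossings, since $\det F_s$ is a nonzero polynomial. With multiplicities, list the rising ones as $a_1\le\dots\le a_m$ and the falling ones as $b_1\le\dots\le b_r$. Define the *crossing indices*

$$r_i=\#\{l: b_l<a_i\},\qquad i=1,\dots,m. \tag{8}$$

Let $s_0$ be a crossing. For $e\in\ker F_{s_0}$, the associated bilinear forms satisfy $F_s(e,\cdot)=(s-s_0)\dot F(e,\cdot)$. By (6), $\dot F$ is definite on this kernel. Its $\dot F$-orthogonal complement is therefore a direct complement, and is orthogonal to it for every $F_s$. Splitting off the kernels one at a time, we obtain coordinates $(h,x,y)\in\mathcal H\oplus\mathbf R^m\oplus\mathbf R^r$ in which

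$$F_s=H_s(h)+\sum_{i=1}^m\frac{a_i-s}{1+a_i}\,x_i^2+\sum_{l=1}^r\frac{s-b_l}{1+b_l}\,y_l^2 , \tag{9}$$

and $H_s$ is nonsingular for all $s\in[-1,1]$.

Let $\alpha$ and $\beta$ be the diagonal matrices with entries

$$\alpha_i=\frac{1-a_i}{1+a_i},\qquad \beta_l=\frac{1-b_l}{1+b_l}.$$

Both sequences are positive and nonincreasing. Moreover $\beta_l>\alpha_i$ for $l\le r_i$, and $\beta_l<\alpha_i$ for $l>r_i$. The two sums in eq. (9) equal $|x|^2-|y|^2$ at $s=-1$, and $y^{\mathsf T}\beta y-x^{\mathsf T}\alpha x$ at $s=1$. Both are positive definite on the graph $y=Tx$ exactly when $T$ lies in

$$\mathcal T=\{T\in\mathbf R^{r\times m}:\ T^{\mathsf T}T\prec I,\ \ T^{\mathsf T}\beta T\succ\alpha\}. \tag{10}$$

***Lemma 3:*** There is a splitting $\mathcal H=\mathcal H^+\oplus\mathcal H^-$ such that every $H_s$ is positive definite on $\mathcal H^+$ and negative definite on $\mathcal H^-$. We have $\dim\mathcal H^-=d-r$, and $\mathcal P$ deformation retracts onto

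$$\{\mathcal H^+\oplus\operatorname{graph}T:\ T\in\mathcal T\}.$$

***Proof:*** We first find one matrix $L$ with

$$H_sL+L^{\mathsf T}H_s\succ0\qquad(s=\pm1). \tag{11}$$

Suppose there is none. Separating the linear space of pairs of left-hand sides from the open cone of positive definite pairs gives $P_-,P_+\succeq0$, not both zero, with $H_{-1}P_-+H_1P_+=0$. Two positive semidefinite matrices can be diagonalized by one congruence, so $P_\pm=\sum_jp_j^\pm w_jw_j^{\mathsf T}$ for a basis $w_j$ and numbers $p_j^\pm\ge0$. Then $(p_j^-H_{-1}+p_j^+H_1)w_j=0$ for every $j$. Some $H_s$ is therefore singular, which is a contradiction.

By (11), $L$ has no eigenvalue on the imaginary axis, and $H_s(e^{tL}h)$ increases strictly with $t$ for $h\ne0$. Let $\mathcal H^+$ and $\mathcal H^-$ be the invariant subspaces of $L$ for the right and left half-planes. On them $e^{tL}h\to0$ as $t\to-\infty$ and $t\to+\infty$, respectively, which gives the asserted signs. At $s=-1$, the space $\mathcal H^+\oplus\mathbf R^m$ is positive and $\mathcal H^-\oplus\mathbf R^r$ is negative. Their dimensions are therefore $N$ and $d$.

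It follows that each $W\in\mathcal P$ is a graph

$$h^-=T_{11}h^++T_{12}x,\qquad y=T_{21}h^++Tx . \tag{12}$$

Taking $h^+=0$ and using $H_s(T_{12}x)\le0$ shows that $T\in\mathcal T$. Conversely, $\mathcal H^+\oplus\operatorname{graph}T\in\mathcal P$ for every $T\in\mathcal T$.

For $t\ge0$, the map $e^{tL}\oplus I$ decreases no $F_s$, and so carries $\mathcal P$ into itself. It leaves $T$ unchanged and replaces the other blocks by

$$e^{tL}T_{11}e^{-tL},\qquad e^{tL}T_{12},\qquad T_{21}e^{-tL}.$$

These tend to zero locally uniformly. Letting $t$ run over $[0,\infty]$ gives the retraction. ∎

## 4.2. RETRACTION ONTO ORTHONORMAL FRAMES

The next step depends on a standard property of triangular matrices.

***Lemma 4:*** Let $\delta$ be diagonal with positive nonincreasing entries. Then $\|\delta^{-1}R\delta\|_2\le\|R\|_2$ for upper triangular $R$, and $\|\delta S\delta^{-1}\|_2\le\|S\|_2$ for lower triangular $S$.

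***Proof:*** Up to a scalar, $\delta$ is a product of matrices $\operatorname{diag}(I,\theta I)$ with $0<\theta\le1$. Conjugation by one of them multiplies the off-diagonal block of $R$ by $\theta$. The result is a convex combination of $R$ and its conjugate by $\operatorname{diag}(I,-I)$, so its norm is no larger. The second claim follows by transposition. ∎

***Lemma 5:*** The crossing indices satisfy $r_i\ge i$. For $\eta<1$ close enough to 1, the map $O\mapsto\eta O$ is a homotopy equivalence from $\mathcal V=\mathcal V(r_1,\dots,r_m)$, regarded as a set of $r\times m$ matrices, to $\mathcal T$.

***Proof:*** The case $m=0$ is trivial. Otherwise, define $\overline{\mathcal T}$ and $\mathcal O$ as in eq. (10), but with the first condition replaced by $T^{\mathsf T}T\preceq I$ and by $T^{\mathsf T}T=I$, respectively. We show that

$$\mathcal T\subset\overline{\mathcal T}\supset\mathcal O\supset\mathcal V$$

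and that all three inclusions are homotopy equivalences. This suffices: by compactness $\eta\mathcal V\subset\mathcal T$, and $O\mapsto\eta O$ is homotopic in $\overline{\mathcal T}$ to the inclusion.

*The first inclusion.* For $T\in\overline{\mathcal T}$, let $\rho(T)=\lambda_{\max}((T^{\mathsf T}\beta T)^{-1}\alpha)^{1/2}<1$. Multiply $T$ by a factor that decreases from 1 to $(1+\rho(T))/2$. This homotopy preserves both sets and ends in $\mathcal T$.

*The second inclusion.* Every $T\in\overline{\mathcal T}$ is injective. For $0\le\theta\le1$, factor

$$(1-\theta)I+\theta\,T^{\mathsf T}T=S^{\mathsf T}S,$$

with $S$ lower triangular with positive diagonal. Then $T^{\mathsf T}T\preceq S^{\mathsf T}S\preceq I$. Lemma 4 gives $\|\alpha^{1/2}S\alpha^{-1/2}\|_2\le1$, so that

$$S^{\mathsf T}\alpha S\preceq\alpha\prec T^{\mathsf T}\beta T.$$

Hence $TS^{-1}\in\overline{\mathcal T}$. As $\theta$ goes from 0 to 1, this is a deformation retraction onto $\mathcal O$.

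*The third inclusion.* Let $O\in\mathcal V$ and $\gamma>0$. The columns $o_i$ with $\alpha_i\ge\gamma$ lie in the span of the coordinates with $\beta_l\ge\gamma$. The spectral projectors therefore satisfy

$$O\,\mathbf 1[\alpha\ge\gamma]\,O^{\mathsf T}\preceq\mathbf 1[\beta\ge\gamma].$$

Integration over $\gamma$ gives $O\alpha O^{\mathsf T}\preceq\beta$, and thus $\alpha\preceq O^{\mathsf T}\beta O$. A small increase in $\alpha$ does not change the $r_i$, so the last inequality is strict. Thus $\mathcal V\subset\mathcal O$.

We next show that orthogonal iteration preserves $\mathcal O$. Put $\alpha_\theta=(1-\theta)I+\theta\alpha$ and $\beta_\theta=(1-\theta)I+\theta\beta$. For $O\in\mathcal O$, take the QR factorization

$$\beta_\theta^{1/2}O=O_\theta R \tag{13}$$

in which $R$ has positive diagonal. For $0<\theta\le1$ we have $R^{\mathsf T}R=O^{\mathsf T}\beta_\theta O\succ\alpha_\theta$, that is, $\|\alpha_\theta^{1/2}R^{-1}\|_2<1$. Lemma 4 yields $\|R^{-1}\alpha_\theta^{1/2}\|_2<1$, that is, $RR^{\mathsf T}\succ\alpha_\theta$. Consequently

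$$O_\theta^{\mathsf T}\beta_\theta O_\theta\succeq O_\theta^{\mathsf T}\beta_\theta^{1/2}OO^{\mathsf T}\beta_\theta^{1/2}O_\theta=RR^{\mathsf T}\succ\alpha_\theta , \tag{14}$$

and $O_\theta\in\mathcal O$. So the map $q(O)=O_1$ is homotopic in $\mathcal O$ to the identity. The homotopy preserves $\mathcal V$, because $\beta_\theta$ is diagonal and the $r_i$ are nondecreasing.

Let $y\ne0$ lie in the span of the first $i$ columns of some $O\in\mathcal O$. Then $y^{\mathsf T}\beta y>\alpha_i|y|^2$. Split $y=(y',y'')$ after coordinate $r_i$. If $r_i<r$, we obtain

$$(\alpha_i-\beta_{r_i+1})|y''|^2<(\beta_1-\alpha_i)|y'|^2 . \tag{15}$$

In all cases $y\mapsto y'$ is injective on this span. Since $\mathcal O$ is nonempty, $r_i\ge i$.

The iterate $q^k(O)$ is the orthonormal factor of $\beta^{k/2}O$. By (15), the part of its $i$-th column beyond coordinate $r_i$ is at most a constant times $(\beta_{r_i+1}/\beta_{r_i})^{k/2}$, uniformly in $O$. For large $k$, the set $q^k(\mathcal O)$ therefore lies in a tubular neighborhood of $\mathcal V$ contained in $\mathcal O$. Retracting this neighborhood completes a deformation of $\mathcal O$ into $\mathcal V$ during which $\mathcal V$ stays in itself. The third inclusion is thus a homotopy equivalence. ∎

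## 4.3. THE HOMOTOPY TYPES

***Theorem 6:*** Let $X$ have rank $d$. If $\varepsilon>\varepsilon^*$ is regular, its crossing indices satisfy $i\le r_i\le d$, and

$$\Omega_\varepsilon\simeq\mathcal V(r_1,\dots,r_m). \tag{16}$$

For any other $\varepsilon>\varepsilon^*$, the same holds with the indices of a slightly smaller tolerance. The set of minimizers of $g$ has the homotopy type given by tolerances slightly above $\varepsilon^*$. Every nondecreasing sequence with $i\le r_i\le d$ occurs for some positive semidefinite $K$.

***Proof:*** Lemma 3 gives $r\le d$. Everything but the last claim now follows from Lemmas 1, 2, 3 and 5.

Given a sequence, choose $0<b_1<\dots<b_d<b_{d+1}=1$ and increasing $a_i\in(b_{r_i},b_{r_i+1})$. Take

$$X=\operatorname{diag}(\sqrt{b_1},\dots,\sqrt{b_d}),\qquad B=0,\qquad C=\operatorname{diag}(1/a_i),\qquad\varepsilon=1.$$

The eigenvalues of $K_s$ are $b_l/s$ and $s/a_i$, so the crossings are as prescribed. The $m\times d$ diagonal matrix $Y$ with entries $a_i^{-1/2}$ has $g(Y)=\max_i\sqrt{b_i/a_i}<1$, whence $\varepsilon>\varepsilon^*$. For $m=0$, take $N=1$ and $C=0$. ∎

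***Corollary 7:*** For $d=3$ and $X$ of rank three, the nonempty sets $\Omega_\varepsilon$ have exactly the twelve homotopy types in Table 1. If $g$ has finitely many minimizers, their number is 1, 2, 4 or 8.

**Table 1. The solution spaces in three dimensions.**

| Each component | Number of components | Crossing indices, in the same order |
|---|---|---|
| point | 1, 2, 4, 8 | none; (1); (1,2); (1,2,3) |
| circle | 1, 2, 4 | (2); (1,3) or (2,2); (1,3,3) or (2,2,3) |
| 2-sphere | 1 | (3) |
| torus | 1, 2 | (2,3); (2,3,3) |
| $SO(3)$ | 1, 2 | (3,3); (3,3,3) |

***Proof:*** The table lists all fourteen admissible sequences, and the spaces are read off eq. (4). For $(2,3)$, the circle bundle is trivial because the orthogonal complement of $(\cos\psi,\sin\psi,0)$ has the global frame $(-\sin\psi,\cos\psi,0)$, $(0,0,1)$. A third vector equals $\pm o_1\times o_2$, and so doubles the space. ∎

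# 5. Handedness

## 5.1. A COMPLETE INVARIANT OF THE COMPONENTS

Suppose that $\lambda_d(K_s)>\varepsilon^*$. By Lemma 2(c), the span of the $d$ leading eigenvectors of $K_s$ is well defined and varies continuously with $s$. Let the columns of $U_s$ be an orthonormal basis of it. We say that $Y$ and $Y'$ have the *same hand at $s$* if

$$\det(U_s^{\mathsf T}Z_s)\,\det(U_s^{\mathsf T}Z_s')>0 , \tag{17}$$

where $Z_s'$ is formed from $Y'$. They have *opposite hands* if the product is negative. The product does not depend on the choice of basis.

When $U_s$ consists of eigenvectors, its suitably scaled columns are the mass-weighted *EMBED* coordinates. The sign of $\det(U_s^{\mathsf T}Z_s)$ then tells whether the best orthogonal superposition of $Z_s$ on those coordinates is proper or improper. The relevant mass ratios form the set

$$J_\varepsilon=\{s\in(0,1]:\ \lambda_d(K_s)\ge\varepsilon\}.$$

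This is a finite union of intervals, the first of which reaches down to 0.

***Theorem 8:*** Let $X$ have rank $d$, let $\varepsilon>\varepsilon^*$, and let $J_\varepsilon$ have $c+1$ components. Then $c\le d$, and $\Omega_\varepsilon$ has exactly $2^c$ components. Two members of $\Omega_\varepsilon$ lie in the same component if and only if they have the same hand at every $s\in J_\varepsilon$. It suffices to test one $s$ in each component of $J_\varepsilon$ other than the first.

***Proof:*** Let $s\in J_\varepsilon$. On the range of $U_s$ we have $z^{\mathsf T}K_sz\ge\varepsilon|z|^2$, whereas $\iota_sz=0$ implies $z^{\mathsf T}K_sz=0$. So $\iota_sU_s$ has rank $d$. By (6), $F_s\le0$ on its range, which is therefore complementary to every plane in $\mathcal P$.

Give $W(Y)$ the basis $\left[\begin{smallmatrix}I\\ Y^{\mathsf T}\end{smallmatrix}\right]$. Block elimination shows that

$$\det[\,W(Y),\ \iota_sU_s\,]=(-s^{-1/2})^d\det(U_s^{\mathsf T}Z_s). \tag{18}$$

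Hence the product in (17) never vanishes for $Y,Y'\in\Omega_\varepsilon$ and $s\in J_\varepsilon$. Its sign is locally constant in all three arguments. This proves the "only if" statement.

Now let $\varepsilon$ be regular. By eq. (9) and Lemmas 2 and 3, the number of eigenvalues of $K_s$ that are at least $\varepsilon$ equals

$$d+\#\{i:a_i\le s\}-\#\{l:b_l<s\}.$$

Thus $s\in J_\varepsilon$ exactly when the two counts have a common value $k$. Put $b_{r+1}=1$. Since $b_i<a_i$ by Lemma 5, the components of $J_\varepsilon$ are $(0,b_1]$, where $k=0$, and the intervals $[a_k,b_{k+1}]$ with $r_k=k$. In particular,

$$c=\#\{k:r_k=k\}\le d.$$

For $s\in J_\varepsilon$, and also for $s=-1$, the form $F_s$ has exactly $N$ positive squares. In coordinates that diagonalize it, the $d$-planes on which $F_s\le0$ are the graphs of a convex set of linear maps. So they form a connected family, and each is complementary to every plane in $\mathcal P$. Replacing one of them by another in a determinant such as (18) multiplies its sign by a factor independent of $Y$.

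Let $\mathcal N_k$ be spanned by $\mathcal H^-$ and the coordinate axes of $x_1,\dots,x_k,y_{k+1},\dots,y_r$. On the component of $J_\varepsilon$ with count $k$, eq. (9) shows that we may replace $\iota_sU_s$ by $\mathcal N_k$. At $s=-1$ we may replace $\{v=0\}$ by $\mathcal N_0$, so $\det[W(Y),\mathcal N_0]$ has constant sign. Up to a fixed sign, the sign of (18) is therefore that of

$$\frac{\det[W,\mathcal N_k]}{\det[W,\mathcal N_0]}=\pm\det T_{[k]} , \tag{19}$$

where $T_{[k]}$ is the leading $k\times k$ block of $T$. Here the ratio is independent of the basis of $W$, and we have evaluated it in the basis given by eq. (12). For $k=0$ it is constant.

The tower $\mathcal V$ has $c$ fibers equal to $S^0$ and the others are connected, so it has at most $2^c$ components. The diagonal matrices with entries $\pm1$ belong to $\mathcal V$. They realize all $2^c$ sign patterns of the minors $\det O_{[k]}$ with $r_k=k$. These patterns therefore classify the components of $\mathcal V$. Lemmas 3 and 5 and eq. (19) transfer this conclusion to $\Omega_\varepsilon$.

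For arbitrary $\varepsilon$, choose a regular $\varepsilon'$ slightly below it. The function $\lambda_d(K_s)$ is continuous and has finitely many monotone pieces, so $J_\varepsilon\subset J_{\varepsilon'}$ induces a bijection of components. By Lemma 1, so does $\Omega_{\varepsilon'}\subset\Omega_\varepsilon$. The local constancy established after eq. (18) completes the proof. ∎

The proof also supplies a member of each component at a regular tolerance. One takes $T$ diagonal with entries $\pm\eta$, and reads $Y$ off the plane $\mathcal H^+\oplus\operatorname{graph}T$.

## 5.2. THE BARRIER BETWEEN TWO STRUCTURES

***Corollary 9:*** Let $X$ have rank $d$, and put $\varepsilon_0=\max(g(Y),g(Y'))$. The infimum, over all paths from $Y$ to $Y'$, of the maximum of $g$ on the path is

$$\sup\Big(\{\varepsilon_0\}\cup\{\lambda_d(K_s):\ \lambda_d(K_s)>\varepsilon_0\text{ and }Y,Y'\text{ have opposite hands at }s\}\Big). \tag{20}$$

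All the sets $\Omega_\varepsilon$ with $\varepsilon>\varepsilon^*$ are connected if and only if $\max(\lambda_d(K_s),\varepsilon^*)$ is nonincreasing on $(0,1]$.

***Proof:*** For $\varepsilon>\varepsilon_0$, Theorem 8 says that $Y$ and $Y'$ can be joined in the open set $\Omega_\varepsilon$ unless they have opposite hands at some $s$ with $\lambda_d(K_s)\ge\varepsilon$. This gives (20). The monotonicity condition says that every $J_\varepsilon$ is a single interval. ∎

# 6. Consequences for the STRAIN

Two Gram matrices of $d$-dimensional structures differ by a matrix of rank at most $2d$. For this reason $f$ and $g$ can be compared with constants that do not depend on the number of atoms.

***Theorem 10:*** Let $X$ have rank $d$, let $\tau>f^*$, and put

$$\varepsilon=\min\Big(\sqrt{2\tau},\ \ 2\varepsilon^*+\sqrt{2(\tau-f^*)+2d\,\varepsilon^{*2}}\Big).$$

Then

$$\{f<\tau\}\subset\Omega_\varepsilon\subset\{f<f^*+d\varepsilon^2\}\subset\{f<(2d+1)\tau\}. \tag{21}$$

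Two structures with *STRAIN* below $\tau$ cannot be joined below $\tau$ if they have opposite hands at some $s\in J_\varepsilon$. Otherwise they can be joined below $f^*+d\varepsilon^2$, and this happens for some pair among any $2^d+1$ such structures. The inclusion of the first set in (21) into the third has total rank at most $2^d$ in mod 2 homology.

***Proof:*** Let $\sigma_1\ge\dots\ge\sigma_{2d}$ be the largest singular values of $\Delta=E(Y')-E(Y)$, padded with zeros if necessary. Since $|\operatorname{tr}(E(Y)\Delta)|\le g(Y)\sum_i\sigma_i$, we have

$$f(Y')-f(Y)\ge\tfrac12\sum_{i=1}^{2d}(\sigma_i-g(Y))^2-d\,g(Y)^2 . \tag{22}$$

If $Y'$ minimizes $f$, this gives $f(Y)\le f^*+d\,g(Y)^2$, and hence the second inclusion. If instead $Y$ minimizes $g$, it gives

$$g(Y')\le\varepsilon^*+\sigma_1\le2\varepsilon^*+\sqrt{2(f(Y')-f^*)+2d\,\varepsilon^{*2}} .$$

Together with $g^2\le2f$, this proves the first inclusion. The third holds because $f^*<\tau$ and $\varepsilon^2\le2\tau$.

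The statements on paths now follow from Theorem 8. By the Gysin sequence, each sphere bundle at most doubles the total mod 2 Betti number. The last statement therefore follows from Theorem 6. ∎

# 7. Test Problems

In both examples the data come without error from a structure $Y_0$, so $\varepsilon^*=0$. The columns of the weighted true structure then span the leading eigenspace of $K_s$, and

$$\lambda_d(K_s)=\lambda_{\min}(X^{\mathsf T}X/s+s\,Y_0^{\mathsf T}Y_0). \tag{23}$$

## 7.1. THE LARGEST NUMBER OF DEEP BASINS

Let $\kappa>2$ and $s_i=\kappa^{1-2i}$ for $i=1,\dots,d$. Take $X=\operatorname{diag}(\sqrt{s_i})$ and $Y_0=X^{-1}$. For signs $\omega_i=\pm1$, the structures $Y_0\operatorname{diag}(\omega)$ have $g\le2$ and $f\le4d$.

At $s=\kappa^{-2j}$, $j=0,\dots,d-1$, eq. (23) gives $\lambda_d(K_s)>\kappa$. The hand relative to $Y_0$ is the sign of $\prod_i(s_i/s+\omega_is/s_i)$, which is $\prod_{i>j}\omega_i$. These $d$ signs determine $\omega$. Every path between two of the $2^d$ structures therefore reaches $g\ge\kappa$, and hence $f\ge\kappa^2/2$.

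Since $\kappa$ is arbitrary, the number $2^d$ in Theorem 10 cannot be lowered, whatever constant replaces $2d+1$. The example also shows that ordinary chirality is not enough. Changing two signs merely rotates the free atoms by a half-turn, yet it leads to a different component.

## 7.2. TWO BALLS OF ATOMS

The random problems in [2] place the fixed and free atoms in balls of radii $M^{1/3}$ and $N^{1/3}$, whose centers differ by a vector $w$. Consider the idealized problem with exact distances and

$$X^{\mathsf T}X=\tfrac15M^{5/3}I,\qquad Y_0^{\mathsf T}Y_0=\tfrac15N^{5/3}I+Nww^{\mathsf T}.$$

Then $\lambda_3(K_s)=\frac15(M^{5/3}/s+N^{5/3}s)$, whatever the offset $w$. If $N\le M$, every solution space is connected. If $N>M$, there are two components for

$$\tfrac25(MN)^{5/6}<\varepsilon\le\tfrac15(M^{5/3}+N^{5/3}),$$

and one for every other $\varepsilon>0$.

Table 1 of [2] shows the same division. Across all offsets, it reports on average 1.0 to 1.2 solutions when $N\le M$, and 2.4 to 4.2 when $N=5M$. The comparison is only qualitative, because that table counts computed critical points of $f$ for perturbed distances.

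# 8. Closing Comments

For a rigid substructure of full rank and a tolerance in the spectral norm, we have determined the homotopy type of the solution space, a complete invariant of its components, and the barriers between them. All three come from the eigenvalue problem that *EMBED* already solves, taken over a single range of mass ratios. The topological complexity is bounded in terms of the dimension alone.

For the *STRAIN* our description is coarser. Theorem 10 limits the basins that survive a fixed increase in its value, but says nothing about shallow local minima and does not locate the global one. We do not know the best constant in place of $2d+1$. Several independently moving rigid bodies have not been treated.
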